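# Learning from integrated streaming data: exact rates and inconsistency of stochastic gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how Stochastic Gradient (SG) methods behave on regression streams with $d\ge2$ integrated regressors. For standard Gaussian random-walk regressors, the mean squared error of the projected method after $N$ observations has exact order $N^{-\kappa_d}$, where $\kappa_d=(\sqrt{(d-2)^2+8}-(d-2))/4$. In the plane this is $N^{-1/\sqrt2}$. The exponent is the same for all learning rates in the usual range (rescaled by the growth of the regressors), for all polynomially growing batches, and with or without Polyak-Ruppert averaging. With exogenous noise, no adaptive step-size rule for unprojected single-sample SG improves it. For fractional Brownian regressors and the same range of learning rates, the unprojected method is consistent if and only if the Hurst index is at most $1/2$. In the random-walk case, centering each batch removes the barrier.

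*Keywords:* stochastic optimization, streaming data, unit roots, long memory, Polyak-Ruppert averaging

## 1. Introduction

Many data streams record levels rather than changes. Prices, positions and cumulative counts are examples, and their basic model is an integrated process such as a random walk. Such data are favorable for offline regression: least squares has error of order $1/N$ instead of $1/\sqrt N$ (Phillips and Durlauf, 1986; Stock, 1987).

When data arrive as a stream, least squares is often replaced by the SG method (Robbins and Monro, 1951). Godichon-Baggioni, Werge and Wintenberger (2023) analyzed SG methods with time-varying batches on dependent streams. They showed that growing batches counteract even long-range dependence and that initial conditions are forgotten faster than any power of $N$. Under further conditions, averaging gives the optimal rate. Their first example is an autoregression with $|\theta^*|<1$, and they generate long memory from the increments of a fractional Brownian motion.

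We ask what remains of these conclusions when the autoregression reaches the unit root, or when the fractional Brownian motion itself is the regressor. Recent theory for dependent data does not cover these cases. Chandak et al. (2026) treat stationary long-memory noise, and Li and Wu (2026) treat stationary designs. Shen et al. (2026) allow non-stationary regressors, but require them to be conditionally centered and well conditioned. The closest result we know is a lower bound of Nagaraj et al. (2020) for constant-step SG on a stable Gaussian autoregression, discussed in Section 3.1.

**Contributions.** At the unit root, we prove matching upper and lower bounds on the mean squared error of both the last and the averaged iterate. The exponent depends only on the dimension. We obtain the same lower bound, non-asymptotically, for arbitrary data-dependent step sizes. It implies a sample complexity exponential in $d$. We also find the almost sure rate for $d\ge3$ and show that the random walk is exactly the boundary of consistency: any long memory in the increments of a fractional Brownian regressor makes the algorithm stall. Finally, we show that growing batches do help once they are centered.

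**Organization.** Section 2 defines the algorithms and the data. Section 3 states and discusses the results. Section 4 gives examples, Section 5 concludes, and Section 6 contains the proofs.

## 2. Problem Formulation

At time $t$, a batch of $n_t$ losses $l_i$ arrives, indexed by $\mathcal I_t=\{N_{t-1},\dots,N_t-1\}$, where $N_t=n_1+\dots+n_t$. We use the estimates of Godichon-Baggioni et al. (2023), started at a deterministic $\theta_0$. The Stochastic Streaming Gradient (SSG) is

$$\theta_t=\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{i\in\mathcal I_t}\nabla_\theta l_i(\theta_{t-1}).\tag{1}$$

Let $\Theta$ be a compact convex set with the target $\theta^*$ in its interior. The projected version (PSSG) is

$$\theta_t=\mathcal P_\Theta\Big(\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{i\in\mathcal I_t}\nabla_\theta l_i(\theta_{t-1})\Big),\qquad\theta_0\in\Theta.\tag{2}$$

The Polyak-Ruppert average (Polyak and Juditsky, 1992; Ruppert, 1988) is

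$$\bar\theta_t=\frac1{N_t}\sum_{j=1}^tn_j\theta_{j-1}.\tag{3}$$

### 2.1. Integrated Regression Streams

Let $d\ge2$. Let $(B_s)_{s\ge0}$ have $d$ independent coordinates, each a standard fractional Brownian motion with Hurst index $H\in(0,1)$. The responses and losses are

$$y_{i+1}=B_i^\top\theta^*+\xi_{i+1},\qquad l_i(\theta)=\tfrac12(y_{i+1}-B_i^\top\theta)^2,\qquad i\ge0.$$

For $H=1/2$ the regressors form a Gaussian random walk. For $H>1/2$ their increments have long memory.

After division by $N_t^{2H}$, the Hessian of the expected batch loss tends to the identity, so the objective is perfectly conditioned. However, a batch is only a fraction of order $1/t$ of the past, and the conditional bias of the normalized gradient does not decay. This is the endpoint $\nu=0$ of the dependence scale $\nu_t=n_t^{-\nu}$ of Godichon-Baggioni et al. (2023), who treat $\nu>0$.

### 2.2. Noise Assumptions

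Let $(\zeta_i)$ be independent standard Gaussian variables, independent of $B$.

**Assumption 1** (Unit root). *$H=1/2$ and $\xi_i=b^\top(B_i-B_{i-1})+\sigma\zeta_i$ for some $b\in\mathbb R^d$ and $\sigma\ge0$.*

**Assumption 2** (Exogenous noise). *$H\in(0,1)$ and $\xi_i=\sigma\zeta_i$ for some $\sigma>0$.*

Assumption 1 allows the noise to drive future regressors, as it does in an autoregression.

## 3. Convergence Analysis

We study $\delta_t=\mathbb E|\theta_t-\theta^*|^2$ and $\bar\delta_t=\mathbb E|\bar\theta_t-\theta^*|^2$, where $|\cdot|$ is the Euclidean norm. We write $u_t\asymp v_t$ if $u_t/v_t$ lies between two positive constants for all large $t$.

**Learning rate and batch sizes.** Unless stated otherwise, $n_t=\lceil C_\rho t^\rho\rceil$ and $\gamma_t=C_\gamma n_t^\beta t^{-\alpha}$, with $C_\rho\in\mathbb N$, $\rho\ge0$, $C_\gamma>0$, $\beta\in[0,1]$ and

$$a:=\alpha-\rho\beta-2H(1+\rho)\in(1/2,1).\tag{4}$$

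Thus $\gamma_tN_t^{2H}\asymp t^{-a}$, which is the usual range of learning rates for the normalized losses. We set

$$\kappa=\kappa_d=\frac{\sqrt{(d-2)^2+8}-(d-2)}4.$$

### 3.1. Stochastic Streaming Gradients

**Theorem 1.** *Let $(\theta_t)$ follow (2) under Assumption 1 and (4). Then $\delta_t=O(N_t^{-\kappa_d})$. If $\theta_0\ne\theta^*$, then*

$$\delta_t\asymp N_t^{-\kappa_d}.$$

**Sketch of proof.** Split the error into a part parallel to the current regressor and an orthogonal part. A gradient step acts only on the parallel part. As the regressor turns, squared error passes from the orthogonal part to the parallel part at relative rate $|B_s|^{-2}$, and every learning rate in (4) is large enough to remove what arrives. The squared error therefore behaves like $\exp(-\int_1^{N_t}|B_s|^{-2}ds)$. The proof weights the squared orthogonal part by $|B_s|^{2\kappa}$, which cancels this decay on average.

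**Decay of the initial conditions.** The lower bound holds even without noise. Initial conditions are thus forgotten only polynomially, and none of $C_\gamma,\alpha,\beta,C_\rho,\rho$ affects the exponent. The next result shows that, for single-sample updates, leaving the family (4) does not help either.

**Theorem 2.** *Let $H=1/2$ and $\theta_t=\theta_{t-1}-\lambda_tB_{t-1}$. Here $\lambda_t$ is any real measurable function of $B_0,\dots,B_{t-1}$ and of a family of random variables independent of $B$. Then, for all $d\ge2$ and $t\ge1$,*

$$\delta_t\ge\frac{\delta_0}{4000}\,t^{-\kappa_d}.$$

With exogenous noise, this covers normalized, clipped and implicit SG, scalar adaptive learning rates, and any loss that depends on $\theta$ through $B_i^\top\theta$. The steps may overshoot, be negative, or depend on $\theta^*$. Since $1/\kappa_d>d-2$, reaching $\delta_t\le\varepsilon\delta_0$ with $\varepsilon<1/4000$ takes at least $(4000\varepsilon)^{-(d-2)}$ observations.

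**Related work.** Nagaraj et al. (2020) showed that constant-step SG on a stable Gaussian autoregression forgets its initial condition at an exponential rate limited by the mixing time. The observation that the size of the innovation limits the progress per step is theirs. Their bound becomes degenerate at the unit root, where there is no mixing time. Theorem 1 gives the exact rate there, and Theorem 2 allows arbitrary steps. The functional $\int|B_s|^{-2}ds$ and its Laplace transform are classical (Yor, 1980). What is new is that they govern SG methods.

### 3.2. Averaged Stochastic Streaming Gradients

**Theorem 3.** *Let $(\theta_t)$ follow (2) under Assumption 1 and (4), with $\theta_0\ne\theta^*$. Then*

$$\bar\delta_t\asymp N_t^{-\kappa_d}.$$

**Sketch of proof.** The upper bound follows from Theorem 1. For the lower bound we must exclude cancellation in (3). The error turns with the regressor, so the latest observations add a nearly Gaussian term to the average. This term has the same order as the error, and the past cannot cancel it.

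### 3.3. Almost Sure Behavior and Long Memory

**Theorem 4.** *Let $(\theta_t)$ follow (1) under Assumption 2 and (4), with any $\theta_0$. Then $|\theta_t-\theta^*|$ converges almost surely to a finite limit. Moreover, almost surely:*

*(i) if $H>1/2$, the limit is strictly positive;*

*(ii) if $H\le1/2$, the limit is zero;*

*(iii) if $H=1/2$ and $d\ge3$, then $|\theta_t-\theta^*|^2=N_t^{-1/(d-2)+o(1)}$.*

**Sketch of proof.** Around time $t$, the algorithm needs about $t^a$ batches to remove the parallel error. Meanwhile the regressor turns by an angle of about $t^{-(1-a)H}$, and the error shrinks by the square of this angle. Between $t$ and $2t$ this happens about $t^{1-a}$ times, so the logarithm of the error falls by about $t^{(1-a)(1-2H)}$. The sum over dyadic $t$ is finite exactly when $H>1/2$.

**Related work.** The mechanism resembles the quantum Zeno effect (Misra and Sudarshan, 1977): frequent projections onto a slowly turning hyperplane rotate a vector without shortening it. The consistency theory of Chen and Guo (1991) uses the gain $(1+\sum_{i\le t}|B_i|^2)^{-1}$, which corresponds to the edge $a=1$ and lies outside (4).

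**Behavior in $H$.** Given $B$, least squares has covariance $\sigma^2(\sum_{i<N}B_iB_i^\top)^{-1}$, which is of order $N^{-1-2H}$ in probability. So SSG fails precisely on the more informative streams.

### 3.4. Centered Stochastic Streaming Gradients

**Proposition 1.** *Suppose that Assumption 1 holds and $C_\rho\ge2$. In each batch, subtract the batch means from the regressors and the responses. Run (1) or (2) with $\gamma_t=C_\gamma/(tn_t)$ and $C_\gamma>8(1+2\rho)$. Then*

$$\delta_t=O\Big(|b|^2N_t^{-\frac{2\rho}{1+\rho}}+N_t^{-\frac{1+2\rho}{1+\rho}}\Big).$$

The cost remains $O(d)$ per observation, and the exponent approaches the least squares value $2$ as $\rho$ grows. Centering is the within transformation of panel data, and the first term is the bias found by Nickell (1981).

## 4. Examples

**Vector autoregression.** Let $\sigma=0$, and let $\theta^*=b$ be the $k$-th coordinate vector. Then $y_{i+1}$ is the $k$-th coordinate of $B_{i+1}$. We are therefore fitting one equation of a vector AR(1) model whose coefficient matrix is the identity. Theorems 1 and 3 and Proposition 1 apply.

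**Cointegrating regression.** If $H=1/2$, $b=0$ and $\sigma>0$, all our results apply. The squared error decays with the following exponents.

| $d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| PSSG or its average, in mean | $1/\sqrt2$ | $1/2$ | $0.366\ldots$ | $0.121\ldots$ |
| SSG, almost surely | not determined here | $1$ | $1/2$ | $1/8$ |
| Least squares, in probability | $2$ | $2$ | $2$ | $2$ |

## 5. Conclusions

On integrated streams, the progress of SG methods is set by how fast the regressor changes direction. At the unit root, growing batches, averaging and tuning all leave the exponent at $\kappa_d$. With long-memory increments, the last iterate is inconsistent. For random-walk data, centering the batches gives rates close to that of least squares.

The value of $\kappa_d$ relies on isotropic increments, and we have not determined the exponent for a general covariance. Our consistency dichotomy also leaves open the edge $a=1$ and the averaged iterate for $H>1/2$.

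## 6. Proofs

We first prove an identity for the orthogonal error. We then compare the algorithm with a noiseless rank-one recursion on blocks $[T,4T]$, and chain the blocks.

Constants $c,C>0$ may change from line to line and depend on the parameters, but not on time. Let $e_t=\theta_t-\theta^*$, $z_t=B_{N_t}$ and $\hat z=z/|z|$. Let $\mathbb E_t$ denote expectation given $\mathcal F_t=\sigma(B_s,\zeta_i:s,i\le N_t)$. Both algorithms read

$$e_t=\Pi\big((I-A_t)e_{t-1}+\eta_t\big),\quad A_t=\frac{\gamma_t}{n_t}\sum_{i\in\mathcal I_t}B_iB_i^\top,\quad\eta_t=\frac{\gamma_t}{n_t}\sum_{i\in\mathcal I_t}B_i\xi_{i+1}.\tag{5}$$

For (1), $\Pi$ is the identity. For (2), it is the projection onto $\Theta-\theta^*$, which contains a closed ball of radius $r_0>0$ around $0$. In both cases $\Pi$ is non-expansive and fixes $0$. We repeatedly use $t\le N_t\asymp t^{1+\rho}$, $n_t\asymp N_t/t$ and $\gamma_t\asymp t^{-a}N_t^{-2H}$.

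### 6.1. Proofs for Section 3.1

Here $H=1/2$. Since $d\ge2$, Brownian motion avoids the origin at positive times. Boundedness of the Gaussian density gives

$$\sup_z\mathbb E|z+B_s|^{-p}\le Cs^{-p/2},\qquad0<p<2.\tag{6}$$

Put $m=2\kappa$, so that $m(m+d-2)=2$ and $0<m\le\sqrt2$. For $z\ne0$, $\tau\in(0,\infty]$ and $0\le s\le\tau/2$, define

$$V(z,e)=(\hat z^\top e)^2,\qquad W(z,e)=|e|^2-V(z,e),$$

$$\psi^\tau(s,z)=|z|^m\Big(1-\frac s\tau\Big)^{-m-d/2}\exp\Big(-\frac{|z|^2}{2(\tau-s)}\Big),\qquad F^\tau(s,z,e)=\psi^\tau(s,z)W(z,e).$$

In particular $\psi^\infty=|z|^m$, and $\psi^\tau\le C|z|^m$ uniformly in $\tau$.

**Lemma 1** (Orthogonal error). *For fixed $e$ and $0<s\le s'\le\tau/2$,*

$$\mathbb E[F^\tau(s',B_{s'},e)\mid B_s]=F^\tau(s,B_s,e)+(d-1)\,\mathbb E\Big[\int_s^{s'}\frac{\psi^\tau(u,B_u)V(B_u,e)}{|B_u|^2}du\,\Big|\,B_s\Big].$$

*Proof of Lemma 1.* Differentiation in $z$ gives

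$$\tfrac12\Delta W=\frac{(d-1)V-W}{|z|^2},\qquad z^\top\nabla W=0,\qquad|\nabla W|^2=\frac{4VW}{|z|^2}.\tag{7}$$

Also $(\partial_s+\frac12\Delta)\psi^\tau=\frac12m(m+d-2)\psi^\tau/|z|^2=\psi^\tau/|z|^2$. As $\psi^\tau$ is radial, $\nabla\psi^\tau$ is orthogonal to $\nabla W$. Hence

$$(\partial_s+\tfrac12\Delta)F^\tau=(d-1)\psi^\tau V/|z|^2.$$

Apply Itô's formula. The stochastic integral is a martingale by (6), because $|\nabla F^\tau|\le C|e|^2|z|^{m-1}$. □

Fix a large $T$ and write $N=N_T$. Call the state at time $T$ *regular* if $0<|z_T|\le\sqrt N\log T$. Let

$$G_j=\Big\{\sup_{N\le s\le N_j}|B_s|\le2\sqrt N\log T\Big\},\qquad G=G_{4T}.$$

From a regular state, $G^c$ has conditional probability at most $C\exp(-c\log^2T)$, which is smaller than any power of $1/N$.

Define the reduced recursion by $f_T=e_T$ and

$$f_j=\Pi\big(f_{j-1}-g_j\hat z_{j-1}\hat z_{j-1}^\top f_{j-1}\big),\qquad g_j=\min\{1,\gamma_j|z_{j-1}|^2\}.$$

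For $j>T$, the vector $f_j$ is $\mathcal F_{j-1}$-measurable. Put $f(s)=f_j$ for $s\in(N_{j-1},N_j]$, and let $U_s=B_s^\top f(s)$ and $D_j=e_j-f_j$.

**Lemma 2** (Reduction). *The sequence $|f_j|$ is non-increasing, and*

$$W(z_{j-1},f_j)\le W(z_{j-1},f_{j-1}).\tag{8}$$

*If $\Pi$ is the identity or $|e_T|\le r_0$, the projection never acts on $f$ and (8) is an equality. For large $T$, from a regular state,*

$$\mathbb E_T\int_N^{N_{4T}}U_s^2\,ds\le CN^2T^{a-1}|e_T|^2,\tag{9}$$

$$\mathbb E_T[|D_j|^2\mathbb 1_G]\le C(T^{-1}|e_T|^2+N^{-1}),\qquad T\le j\le4T.\tag{10}$$

*These statements hold for any $\mathcal F_T$-measurable starting value $e_T$ in the range of $\Pi$. The term $N^{-1}$ is absent if $\eta\equiv0$.*

*Proof of Lemma 2.* Let $v=\hat z_{j-1}^\top f_{j-1}$. Non-expansiveness gives

$$|f_j|^2\le W(z_{j-1},f_{j-1})+(1-g_j)^2v^2\le|f_{j-1}|^2-g_jv^2,\qquad|f_j-f_{j-1}|\le g_j|v|.$$

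The second bound implies $|\hat z_{j-1}^\top f_j|\ge(1-g_j)|v|$. Subtracting the square of this from the first bound yields (8). The equality case is immediate. Summing the first bound gives

$$\sum_{j\ge T}g_{j+1}V(z_j,f_j)\le|e_T|^2.$$

On $(N_{j-1},N_j]$ the process $U$ is a martingale, so $\mathbb E_TU_s^2\le\mathbb E_T(z_j^\top f_j)^2$. On $G$ we have $\gamma_{j+1}|z_j|^2\le1$, and hence $(z_j^\top f_j)^2=g_{j+1}V(z_j,f_j)/\gamma_{j+1}$. Since $n_j/\gamma_{j+1}\le CN^2T^{a-1}$, this proves (9). The contribution of $G^c$ is $O(|e_T|^2)$ by Cauchy-Schwarz.

For (10), let $Q_j=A_j-\gamma_jz_{j-1}z_{j-1}^\top$. Expanding $B_i=z_{j-1}+(B_i-z_{j-1})$ shows that, on $G_{j-1}$,

$$\|\mathbb E_{j-1}Q_j\|\le\gamma_jn_j\le CT^{-a-1},\qquad\mathbb E_{j-1}\|Q_j\|^2\le C\gamma_j^2n_j(|z_{j-1}|^2+n_j)\le CT^{-2},$$

$$\mathbb E_{j-1}\eta_j=0,\qquad\mathbb E_{j-1}|\eta_j|^2\le C\gamma_j^2(|z_{j-1}|^2+n_j)/n_j\le CN^{-2}.$$

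Here $a>1/2$ absorbs the logarithms. On the same event,

$$|D_j|\le|(I-\gamma_jz_{j-1}z_{j-1}^\top)D_{j-1}-Q_je_{j-1}+\eta_j|,$$

and the matrix in parentheses has norm at most one. Expand the square. Using $|e_{j-1}|\le|e_T|+|D_{j-1}|$ and $T^{-a-1}xy\le x^2/T+y^2/T^2$, we obtain

$$\mathbb E_{j-1}|D_j|^2\le(1+C/T)|D_{j-1}|^2+CT^{-2}|e_T|^2+CN^{-2}.$$

Multiply by $\mathbb 1_{G_{j-1}}\ge\mathbb 1_{G_j}$, iterate at most $3T$ times, and use $T\le N$. □

For the projected algorithm, define

$$M_t^\tau=F^\tau(N_t,z_t,e_t),\qquad\check M_t^\tau=M_t^\tau\,\mathbb 1\{|e_t|\le r_t\},\qquad r_t=r_0(1-1/\log t).$$

**Lemma 3** (One block). *Let $(\theta_t)$ follow (2). There is $c_*\in(0,3/4-\kappa)$ such that the following holds with $R_T=T^{-c_*}|e_T|^2+N^{-3/4}$. For large $T$, a regular state, $2T\le t\le4T$, $\tau\ge2N_t$ and $\lambda\in(0,1)$,*

$$\mathbb E_TM_t^\infty\le M_T^\infty+CN^\kappa R_T,\tag{11}$$

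$$\mathbb E_T\check M_t^\tau\ge\check M_T^\tau-CN^\kappa R_T,\tag{12}$$

$$\mathbb E_T|e_t|^2\le C\lambda|e_T|^2+C_\lambda(N^{-\kappa}M_T^\infty+R_T).\tag{13}$$

*The constant $C$ does not depend on $\tau$ or $\lambda$.*

*Proof of Lemma 3.* For any $r>0$,

$$|B_s|^{m-2}V(B_s,f(s))\le r^{m-4}U_s^2+r^{m/2}|B_s|^{m/2-2}|e_T|^2.$$

Take $r=\sqrt N\,T^{-(1-a)/8}$. By (9) and (6), the expected integral of the right side over $[N,N_t]$ is at most

$$CN^\kappa\big(T^{-(1-a)/2}+T^{-m(1-a)/16}\big)|e_T|^2.$$

Apply Lemma 1 between updates and (8) at updates. For small $c_*$ and $N<s\le N_t$, this gives

$$\mathbb E_TF^\infty(s,B_s,f(s))\le M_T^\infty+CN^\kappa R_T.\tag{14}$$

In the same way, since the integral in Lemma 1 is non-negative,

$$\mathbb E_TF^\tau(N_t,z_t,f_t)\ge M_T^\tau\qquad\text{if }|e_T|\le r_0.\tag{15}$$

We next replace $f_t$ by $e_t$. On $G$, use $|z_t|^m\le CN^\kappa\log^2T$, the bound (10), and $|e_T|N^{-1/2}\le N^{-1/8}|e_T|^2+N^{-7/8}$. On $G^c$, use the boundedness of $\Theta$. For $c_*<1/8$ we get

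$$\mathbb E_T\big[(N^\kappa+|z_t|^m)(|e_T||D_t|+|D_t|^2)\big]\le CN^\kappa R_T/\log^4T.\tag{16}$$

Since $|W(z_t,e_t)-W(z_t,f_t)|\le2|e_T||D_t|+|D_t|^2$, (14) and (16) prove (11).

Inequality (12) is trivial unless $|e_T|\le r_T$. In that case, $|e_t|>r_t$ forces $|D_t|\ge r_t-r_T\ge c/\log^2T$. Therefore $M_t^\tau-\check M_t^\tau\le C|z_t|^m|D_t|^2\log^4T$, and (12) follows from (15) and (16).

Finally, take $r=\lambda\sqrt N$. Separating the cases $|B_s|\ge r$ and $|B_s|<r$ gives

$$|f_t|^2\le|f(s)|^2\le r^{-m}F^\infty(s,B_s,f(s))+r^{-2}U_s^2+r|B_s|^{-1}|e_T|^2.$$

Average over $s\in(N,N_t]$, an interval of length of order $N$, and apply (14), (9) and (6). Together with $|e_t|^2\le2|f_t|^2+2|D_t|^2$ and (16), this proves (13). □

*Proof of Theorem 1.* **Upper bound.** Fix a large $T_0$. Let $\Omega_0\in\mathcal F_{T_0}$ be either the whole space or an event of positive probability on which $|z_{T_0}|\le2\sqrt{N_{T_0}}$. Write $\mathbb E'=\mathbb E[\,\cdot\mid\Omega_0]$. In both cases, $z_T/\sqrt{N_T}$ has Gaussian tails, uniformly in $T\ge T_0$ and in $\Omega_0$. Irregular states thus contribute $O(N_T^{-1})$, and (11)–(13) remain true after applying $\mathbb E'$.

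For $t\ge2T_0$, choose integers $T_0<T_1<\dots<T_J=t$ with successive ratios in $[2,4]$. Put $u_k=N_{T_k}^\kappa\mathbb E'|e_{T_k}|^2$ and $p_k=\mathbb E'M_{T_k}^\infty$. Take $\lambda$ small in (13), and then $T_0$ large. We obtain

$$p_{k+1}\le p_k+CT_k^{-c_*}(u_k+1),\qquad u_{k+1}\le\tfrac12u_k+Cp_k+1.$$

Let $p_k^*=1+u_0+\max_{j\le k}p_j$. The second inequality gives $u_k\le Cp_k^*$. The first then gives $p_{k+1}^*\le(1+CT_k^{-c_*})p_k^*$. As $T_k\ge2^kT_0$, we conclude that

$$u_k\le Cp_0^*\le CN_{T_0}^\kappa,\tag{17}$$

where $C$ does not depend on $T_0$, $\Omega_0$ or $t$. Taking $\Omega_0$ to be the whole space proves the upper bound.

**A starting event.** Now let $e_0\ne0$ and $w=\min\{|e_0|,r_0/4\}$. Take

$$\Omega_0=\big\{1<|z_{T_0}|/\sqrt{N_{T_0}}<2,\ \ |e_{T_0}|<r_0/2,\ \ W(z_{T_0},e_{T_0})>w^2/4\big\}.$$

We claim that $\mathbb P(\Omega_0)>0$ for all large $T_0$. The pair $(z_{T_0},e_{T_0})$ is a continuous function of the non-degenerate Gaussian vector $(B_i,\zeta_i)_{1\le i\le N_{T_0}}$, and the conditions are open. It suffices to exhibit one input that satisfies them.

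Let $T'=\lfloor T_0/2\rfloor$ and $\zeta\equiv0$. Take $B_i=0$ for $i<N_{T'}$, and $B_i=\ell\hat e_0$ for $N_{T'}\le i<N_{T_0}$, where $0\le\ell\le\sqrt{N_{T_0}}$. Take $z_{T_0}$ orthogonal to $e_0$, of length $\frac32\sqrt{N_{T_0}}$. Only the last observation contributes noise to (5), so

$$e_{T_0}=\prod_{T'<j\le T_0}(1-\gamma_j\ell^2)\,e_0+O(T_0^{-a}).$$

As $\ell$ increases, the product moves continuously from $1$ to at most $\exp(-cT_0^{1-a})$. Choosing $\ell$ so that the product equals $w/|e_0|$ proves the claim.

**Lower bound.** Let $\tau=2N_t$. On $\Omega_0$ we have $\check M_{T_0}^\tau\ge\exp(-2)N_{T_0}^\kappa w^2/4$. Summing (12) along the chain and using (17) gives

$$\mathbb E'\check M_t^\tau\ge N_{T_0}^\kappa\big(\exp(-2)w^2/4-CT_0^{-c_*}\big).$$

Fix $T_0$ so that the right side is positive. With $Y_t=|z_t|/\sqrt{N_t}$, it follows that, for all $t\ge2T_0$,

$$\mathbb E\big[Y_t^m\exp(-Y_t^2/2)\,W(z_t,e_t)\,\mathbb 1\{|e_t|\le r_0\}\big]\ge cN_t^{-\kappa}.\tag{18}$$

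The left side is at most $C\delta_t$. □

*Proof of Theorem 2.* Condition on the variables that are independent of $B$. Let $\tau=dt$ and $M_j=F^\tau(j,B_j,e_j)$. For $2\le j\le t$, the vector $e_j$ is determined by $B_0,\dots,B_{j-1}$, and $W(B_{j-1},e_j)=W(B_{j-1},e_{j-1})$. Lemma 1 therefore gives $\mathbb EM_t\ge\mathbb EM_1$ in $[0,\infty]$.

We have $(1-1/d)^{-m-d/2}\le8$ and $md=2+2m-m^2\le3$. Also $\sup_rr^m\exp(-r^2/(2q))\le(mq)^\kappa$. Hence $M_t\le24t^\kappa|e_t|^2$.

Since $B_0=0$, we have $e_1=e_0$. The event $\{1\le|B_1|^2\le2d\}$ has probability at least $1/2-\mathbb P(\chi_2^2<1)>1/10$, and $\psi^\tau(1,B_1)\ge\exp(-2)$ on it. The variable $W(B_1,e_0)$ is independent of $|B_1|$ and has mean $(1-1/d)\delta_0$. Thus $\mathbb EM_1\ge\exp(-2)\delta_0/20$. Finally, $480\exp(2)<4000$. □

### 6.2. Proofs for Section 3.2

*Proof of Theorem 3.* Minkowski's inequality and Theorem 1 give

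$$\bar\delta_t^{1/2}\le CN_t^{-1}\sum_{j\le t}n_jN_j^{-\kappa/2}\le CN_t^{-\kappa/2}.$$

For the lower bound, let $w_T$ be the component of $e_T$ orthogonal to $z_T$, and define

$$\mathcal E_T=\{K^{-1}\le Y_T\le K,\ \ |e_T|\le r_0,\ \ |w_T|\ge|e_T|/K\}.$$

Outside $\mathcal E_T$, the integrand of (18) at time $T$ is at most $\varepsilon_K|e_T|^2$, where $\varepsilon_K\to0$ as $K\to\infty$. By the upper bound in Theorem 1, we can therefore fix $K$ such that

$$\mathbb E[|e_T|^2\mathbb 1_{\mathcal E_T}]\ge cN_T^{-\kappa}\qquad\text{for all large }T.\tag{19}$$

Let $T=\lfloor(1-\lambda)t\rfloor$, with $\lambda\in(0,1/2)$ to be chosen. Put $N=N_T$ and $L=N_t-N$. For large $t$, we have $c\lambda N\le L\le C\lambda N$ with constants independent of $\lambda$. We work conditionally on $\mathcal F_T$ on $\mathcal E_T$, and write $\|\cdot\|_2$ for the conditional $L^2$ norm. The state is regular, and the projection does not act on $f$.

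Write $z\wedge e=ze^\top-ez^\top$ and $Z_s=B_s-z_T$. Updates leave $B_s\wedge f(s)$ unchanged, so

$$z_T\wedge(f(s)-w_T)=\int_N^sdB_u\wedge f(u)-Z_s\wedge f(s),\qquad z_T^\top(f(s)-w_T)=U_s-Z_s^\top f(s).$$

These identities control the orthogonal and parallel components of $f(s)-w_T$. They give

$$|z_T|\,\|f(s)-w_T\|_2\le C\sqrt L\,|e_T|+\|U_s\|_2.\tag{20}$$

With all integrals over $[N,N_t]$, we have

$$z_T^\top\int f(s)\,ds=-\int Z_s^\top w_T\,ds+\int U_s\,ds-\int Z_s^\top(f(s)-w_T)\,ds.$$

The first term is centered Gaussian with variance $L^3|w_T|^2/3$. By (9), (20) and Cauchy-Schwarz, the other two have conditional $L^1$ norm at most

$$CK\big(\sqrt\lambda+\lambda^{-1}T^{(a-1)/2}\big)L^{3/2}|e_T|.$$

Let $\bar e_t=\bar\theta_t-\theta^*$. Then

$$N_t\bar e_t=N_T\bar e_T+\int f(s)\,ds+\sum_{j=T+1}^tn_jD_{j-1}+\sum_{j=T+1}^tn_j(f_{j-1}-f_j).$$

By (10) and the boundedness of $\Theta$, the first sum has conditional $L^1$ norm at most $CL(T^{-1/2}|e_T|+N^{-1/2})$. By summation by parts, the second has norm at most $2n_t|e_T|$.

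The term $N_T\bar e_T$ is $\mathcal F_T$-measurable, and adding a constant to a centered Gaussian variable cannot decrease its $L^1$ norm. Therefore

$$K\sqrt N\,N_t\,\mathbb E_T|\bar e_t|\ge\big(c/K-CK\sqrt\lambda-o(1)\big)L^{3/2}|e_T|-CKL,$$

where $o(1)$ is deterministic and tends to zero as $t\to\infty$ for fixed $\lambda$. Fix $\lambda$ small enough. Then $\mathbb E_T|\bar e_t|\ge c|e_T|-CN^{-1/2}$ on $\mathcal E_T$. Jensen's inequality and (19) give $\bar\delta_t\ge cN^{-\kappa}-C/N$, which suffices because $\kappa<1$. □

### 6.3. Proofs for Section 3.3

We use two standard path estimates. Almost surely, for every $\varepsilon>0$ and all large $s$,

$$|B_s|\le s^{H+\varepsilon},\qquad|B_{s'}-B_s|\le(1+s'-s)^Hs^\varepsilon\quad(s\le s'\le2s),\tag{21}$$

$$|B_s|\ge s^{H-\varepsilon}\qquad\text{if }dH>1.\tag{22}$$

Estimate (21) follows from Borel-Cantelli and the Gaussian tails of integer increments and unit-interval oscillations. For (22), take $\varepsilon$ small and $\nu\in(\varepsilon/H,d\varepsilon)$. Place about $2^{k\nu}$ equally spaced points in $[2^k,2^{k+1}]$. The probability that $|B|\le4\cdot2^{k(H-\varepsilon)}$ at one of them is $O(2^{k(\nu-d\varepsilon)})$, which is summable. By (21), the oscillation between neighboring points is $o(2^{k(H-\varepsilon)})$.

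*Proof of Theorem 4.* **Existence of the limit.** Write $\mathbb P^B$ and $\mathbb E^B$ for conditioning on $B$. Given $B$, the $\eta_t$ are independent centered Gaussian vectors with covariances $\sigma^2\gamma_tA_t/n_t$. By (21), $\operatorname{tr}A_t\le t^{-a+o(1)}$. Using $N_t\ge t$ and $a>1/2$, for all $T$ larger than some $T(B)$ we have $0\preceq A_T\preceq I$ and

$$s_T^2:=\sum_{t>T}\mathbb E^B|\eta_t|^2\le\sum_{t>T}t^{-2a+o(1)}N_t^{-2H}\le N_T^{-2H-c}.\tag{23}$$

From that time on, $|e_t|^2+s_t^2$ is a non-negative $\mathbb P^B$-supermartingale. Hence $|e_t|$ converges almost surely.

Let $\Phi_{T,t}=(I-A_t)\cdots(I-A_{T+1})$. For such $T$,

$$e_t=\Phi_{T,t}e_T+\eta_{T,t},\qquad\mathbb E^B|\eta_{T,t}|^2\le s_T^2,\tag{24}$$

where $\eta_{T,t}$ is centered and independent of $e_T$ under $\mathbb P^B$.

The conditional covariance of $e_t$ satisfies

$$\Sigma_t=(I-A_t)\Sigma_{t-1}(I-A_t)+\sigma^2\gamma_tA_t/n_t.$$

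A vector in $\ker\Sigma_t$ thus lies in $\ker A_t\cap\ker\Sigma_{t-1}$, and by induction it is orthogonal to all past regressors. So $\Sigma_T$ is almost surely positive definite once $N_T>d$. Since $e_t$ is conditionally Gaussian and $\Sigma_t\succeq\Phi_{T,t}\Sigma_T\Phi_{T,t}^\top$,

$$\mathbb P^B(|e_t|\le x)\le C(B,T)\,x/\|\Phi_{T,t}\|.\tag{25}$$

**Proof of (i).** By (25), it suffices to show that $\inf_t\|\Phi_{T,t}\|>0$ for some large $T=T(B)$. Fix $\varepsilon$ with $0<4\varepsilon<(2H-1)(1-a)$, and define

$$t_0=T,\qquad t_{k+1}=t_k+\lceil t_k^{a+\varepsilon}\rceil,\qquad u_k=\hat z_{t_k},\qquad\omega_k=t_k^{-(1-a)H+2\varepsilon}.$$

By (21) and (22), $\mu_t:=\operatorname{tr}A_t=t^{-a+o(1)}$. For large $T$, the same estimates give, for all $k$,

$$|\hat B_i-u_k|\le\omega_k\le\tfrac12\quad(N_{t_k}\le i\le N_{t_{k+1}}),\qquad\sum_{t_k<t\le t_{k+1}}\mu_t\ge4,\qquad\omega_k\le2\omega_{k+1}.$$

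We may also assume $\mu_t\le1$ for $t>T$.

Take a unit vector $h\perp u_0$ and put $h_t=\Phi_{T,t}h$, so that $|h_t|\le1$. For $t_k<t\le t_{k+1}$, the matrix $A_t$ is a non-negative combination of the matrices $\hat B_i\hat B_i^\top$, with total weight $\mu_t$. Hence $\mu_t/2\le u_k^\top A_tu_k\le\mu_t$, and the component of $A_tu_k$ orthogonal to $u_k$ has norm at most $\mu_t\omega_k$. Therefore

$$|u_k^\top h_t|-2\omega_k\le(1-\mu_t/2)\big(|u_k^\top h_{t-1}|-2\omega_k\big).$$

Suppose that $|u_k^\top h_{t_k}|\le8\omega_k$, as is true for $k=0$. Then $|u_k^\top h_t|\le8\omega_k$ throughout the window, and $|u_k^\top h_{t_{k+1}}|\le3\omega_k$. It follows that $|u_{k+1}^\top h_{t_{k+1}}|\le4\omega_k\le8\omega_{k+1}$, so the bound holds in every window.

Consequently $|\hat B_i^\top h_{t-1}|\le9\omega_k$ for $i\in\mathcal I_t$, and

$$|h_{t-1}|^2-|h_t|^2\le2h_{t-1}^\top A_th_{t-1}\le162\,\mu_t\omega_k^2=t^{-1-(2H-1)(1-a)+4\varepsilon+o(1)}.$$

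The right side is summable. For large $T$, we conclude that $|h_t|^2\ge1/2$ for all $t\ge T$.

**Proof of (ii).** It suffices to prove convergence in probability along a subsequence.

Let $H=1/2$. On $\{\sup_t|e_t|\le R\}$, SSG coincides with PSSG for the ball of radius $R$ around $\theta^*$. The probability of this event tends to one as $R\to\infty$, so the upper bound in Theorem 1 gives the claim.

Let $H<1/2$. By (24), it is enough to show that $\|\Phi_{T,2T}\|\to0$ in probability. Fix $\varepsilon$ with $0<3\varepsilon<(1-a)(1-2H)$. Take $\lfloor T/\ell\rfloor$ disjoint windows of $\ell=\lfloor T^{a-2\varepsilon}\rfloor$ consecutive batches in $(T,2T]$. With probability tending to one, $\|A_t\|\le1/\ell$ for all $t>T$.

On this event we use a standard contraction argument (see Guo, 1994). In a given window, let $h_t=(I-A_t)h_{t-1}$ start from $h$. Put $S=\sum A_t$ and $q=\sum h_{t-1}^\top A_th_{t-1}$. The squared norm falls by at least $q$ over the window. Cauchy-Schwarz gives $|h_t-h|\le\sqrt q$, and the triangle inequality then gives $(h^\top Sh)^{1/2}\le2\sqrt q$. Thus the window multiplies the squared norm by at most $1-\lambda_{\min}(S)/4$.

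The window contains $L\asymp\ell N_T/T$ regressors. If $\bar B$ is their mean, then

$$S\succeq cT^{1-a}N_T^{-1-2H}\sum_i(B_i-\bar B)(B_i-\bar B)^\top.$$

By stationarity of increments, the law of the last sum depends only on $L$. After division by $L^{1+2H}$, it converges in law to

$$\int_0^1\Big(B_s-\int_0^1B_u\,du\Big)\Big(B_s-\int_0^1B_u\,du\Big)^\top ds,$$

which is almost surely positive definite. So each window satisfies $\lambda_{\min}(S)\ge T^{1-a-\varepsilon}(\ell/T)^{1+2H}$ with probability tending to one, uniformly over the windows. By Markov's inequality, at least half of them do so with probability tending to one. In that case

$$\|\Phi_{T,2T}\|^2\le\exp\big(-cT^{(1-a)(1-2H)-3\varepsilon}\big)\to0.$$

**Proof of (iii).** Let $T_k=2^k$ and $\Phi_k=\Phi_{T_k,T_{k+1}}$. Let $P_k$ be the orthogonal projector onto $z_{T_k}^\perp$, and put

$$\Lambda_k=\int_{N_{T_k}}^{N_{T_{k+1}}}|B_s|^{-2}ds.$$

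We have $\mathbb E|B_1|^{-2}=1/(d-2)$. The ergodic theorem for the stationary Ornstein-Uhlenbeck process $\exp(-u/2)B_{\exp(u)}$ therefore gives, almost surely,

$$\sum_{j<k}\Lambda_j\sim\frac{\log N_{T_k}}{d-2},\qquad\text{and hence}\qquad\Lambda_k=o(k).\tag{26}$$

Let $\varepsilon=(1-a)/8$. We claim that almost surely, for large $k$,

$$\|\Phi_k^\top\Phi_k-\exp(-\Lambda_k)P_k\|+\|\Phi_k^\top P_{k+1}\Phi_k-\exp(-\Lambda_k)P_k\|\le CT_k^{-\varepsilon}.\tag{27}$$

By polarization, it suffices to check the two quadratic forms on finitely many fixed unit vectors $h$. Apply Lemma 2 with $T=T_k$, $e_T=h$, no projection and no noise. The process $W_s=W(B_s,f(s))$ is continuous and starts at $W_N=|P_kh|^2$. By (7),

$$dW_s=-W_s|B_s|^{-2}ds+dX_s,\qquad dX_s=(d-1)U_s^2|B_s|^{-4}ds+\nabla W^\top dB_s,$$

where $X_N=0$ and $|\nabla W|^2\le4U_s^2|B_s|^{-4}$.

Let $\varsigma$ be the first time $s\ge N$ with $|B_s|\le\sqrt N\,T^{-\varepsilon}$, capped at $N_{2T}$. From a regular state, (9) and Doob's inequality give

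$$\mathbb E_T\sup_{N\le s\le\varsigma}|X_s|\le CT^{-2\varepsilon},\qquad\mathbb E_T\int_N^\varsigma V(B_s,f(s))\,ds\le CNT^{-6\varepsilon}.$$

We now use these bounds, (10), (22) and Borel-Cantelli. Almost surely, for large $k$, the state is regular, $G$ holds, $\varsigma=N_{2T}$, and

$$\sup_{N\le s\le N_{2T}}|X_s|\le T^{-\varepsilon},\qquad\int_N^{N_{2T}}V(B_s,f(s))\,ds\le NT^{-5\varepsilon},\qquad|\Phi_kh-f_{2T}|\le T^{-\varepsilon}.$$

Solving the equation for $W_s$ and integrating by parts yields

$$\Big|W_s-|P_kh|^2\exp\Big(-\int_N^s|B_u|^{-2}du\Big)\Big|\le2T^{-\varepsilon}.$$

At $s=N_{2T}$ this controls the second form in (27).

During the last $NT^{-3\varepsilon}$ units of time, the integral of $|B_u|^{-2}$ is at most $T^{-\varepsilon}$, and some $s$ satisfies $V(B_s,f(s))\le T^{-2\varepsilon}$. For this $s$,

$$W_{N_{2T}}\le|f_{2T}|^2\le W_s+T^{-2\varepsilon}.$$

This controls the first form and proves (27).

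By (26), $q_k=CT_k^{-\varepsilon}\exp(\Lambda_k)$ is summable. Choose $k_0=k_0(B)$ such that (23) and (27) hold from $T_{k_0}$ on and $\sum_{k\ge k_0}q_k\le1/4$. Let $h_{j+1}=\Phi_jh_j$, started at some $k\ge k_0$ from a unit vector in the range of $P_k$. Put $\varrho_j=|P_jh_j|^2/|h_j|^2$. Then (27) gives

$$\|\Phi_j\|^2\le(1+q_j)\exp(-\Lambda_j),\qquad|P_{j+1}h_{j+1}|^2\ge(\varrho_j-q_j)\exp(-\Lambda_j)|h_j|^2.$$

Thus $\varrho_{j+1}\ge\varrho_j-2q_j$, so every $\varrho_j$ is at least $1/2$. It follows that $|P_{j+1}h_{j+1}|^2\ge(1-2q_j)\exp(-\Lambda_j)|P_jh_j|^2$. Multiplying these bounds,

$$\tfrac12\le\|\Phi_{T_k,T_l}\|^2\exp\Big(\sum_{j=k}^{l-1}\Lambda_j\Big)\le2,\qquad l\ge k\ge k_0.\tag{28}$$

Put $\vartheta=1/(d-2)\le1$. Apply (24) on each dyadic block. Then (23), (26) and (28) give

$$\mathbb E^B|e_{T_l}|^2\le\|\Phi_{T_{k_0},T_l}\|^2\,\mathbb E^B|e_{T_{k_0}}|^2+\sum_{k=k_0}^{l-1}\|\Phi_{T_{k+1},T_l}\|^2s_{T_k}^2\le N_{T_l}^{-\vartheta+o(1)}.$$

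The maximal inequality for the supermartingale $|e_t|^2+s_t^2$ and Borel-Cantelli yield $|e_t|^2\le N_t^{-\vartheta+o(1)}$.

For the lower bound, fix a small $\varepsilon'>0$, and let $N=N_{T_l}$ and $x=N^{-\vartheta-2\varepsilon'}$. By (23), $s_{T_l}^2\le x$. Apply the supermartingale property from the first $t\in[T_l,T_{l+1}]$ with $|e_t|^2\le x$. Together with (25) and (28), this gives

$$\mathbb P^B\Big(\min_{T_l\le t\le T_{l+1}}|e_t|^2\le x\Big)\le2N^{-\varepsilon'}+\mathbb P^B\big(|e_{T_{l+1}}|^2\le xN^{\varepsilon'}\big)\le N^{-\varepsilon'/2+o(1)}.$$

These probabilities are summable in $l$, and $\varepsilon'$ can be taken arbitrarily small. □

### 6.4. Proofs for Section 3.4

*Proof of Proposition 1.* Let $\bar B_t$ be the mean regressor of batch $t$, and put

$$S_t=n_t^{-2}\sum_{i\in\mathcal I_t}(B_i-\bar B_t)(B_i-\bar B_t)^\top,\qquad v_t=n_t^{-1}\sum_{i\in\mathcal I_t}(B_i-\bar B_t)\xi_{i+1}.$$

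The centered recursion is

$$e_t=\Pi\Big(e_{t-1}-\frac{C_\gamma}tS_te_{t-1}+\frac{C_\gamma}{tn_t}v_t\Big),$$

and $(S_t,v_t)$ is independent of $\mathcal F_{t-1}$. Gaussian moment calculations give

$$\mathbb ES_t=\frac{1-n_t^{-2}}6I\succeq\frac I8,\qquad\mathbb Ev_t=-\frac{n_t-1}{2n_t}\,b,\qquad\mathbb E\|S_t\|^2+\mathbb E|v_t|^2\le C.$$

Expand the square and apply Young's inequality to the term containing $\mathbb Ev_t$. This yields

$$\delta_t\le\Big(1-\frac{C_\gamma}{8t}+\frac C{t^2}\Big)\delta_{t-1}+\frac C{n_t^2}\Big(\frac{|b|^2}t+\frac1{t^2}\Big).$$

Since $C_\gamma/8>1+2\rho$, iteration gives

$$\delta_t\le C\sum_{j\le t}(j/t)^{C_\gamma/8}\big(|b|^2j^{-1-2\rho}+j^{-2-2\rho}\big)\le C\big(|b|^2t^{-2\rho}+t^{-1-2\rho}\big).$$

The result follows from $N_t\asymp t^{1+\rho}$. □
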